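\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\tr}{^{\mathrm{T}}}

\title{Robust MPC for tracking of unicycle robots up to the exact worst-case limits on speed and disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust model predictive control (MPC) scheme is proposed for a kinematic unicycle robot whose wheel speeds are bounded by $a$. The head of the robot, half a wheelbase ahead of the axle, must track every admissible reference of speed at most $\bar v$ under additive translational disturbances of norm at most $\eta$. We prove that a controller with finite preview can make the tracking error input-to-state stable if and only if $\bar v\le a/\sqrt2$ and $\bar v+\eta<a$. The scheme does so on this whole region, from every initial state, with no input tightening and no terminal constraint. The tube-MPC and nominal robust MPC of Sun et al.\ need initial feasibility and, respectively, $\bar v+\eta<a/2$ and $\bar v+\eta<a/\sqrt2$. The design uses a nested family of kite-shaped invariant sets and gives an error bound in closed form. As the sampling period tends to zero, this bound is optimal among all controllers for a reference at rest. For moving references it is optimal up to an explicit additive constant independent of $\eta$, and also up to an explicit factor independent of $\eta$ if $\bar v\le a/2$.
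\end{abstract}

\noindent\emph{Key words:} Robust control; Model predictive control (MPC); Nonholonomic systems; Input-to-state stability; Performance limits.

\section{Introduction}

A wheeled robot that follows a trajectory uses the same two motors to advance, to turn and to correct for slip. If each wheel speed is bounded by $a$, the linear and angular velocities are confined to a diamond, so these tasks compete. Model predictive control (MPC) handles such a constraint directly \cite{mayne}. Robust MPC schemes come with sufficient conditions on the reference speed bound $\bar v$ and the disturbance bound $\eta$. This paper asks how far these conditions can be relaxed.

Sun, Dai, Liu, Xia and Johansson \cite{sun} studied the tracking problem for the head of the robot, a point half a wheelbase $\rho$ ahead of the axle. They proved recursive feasibility and input-to-state stability (ISS) for a tube-MPC and for a nominal robust MPC (NRMPC), assuming feasibility at the initial time. The first result requires $\bar v+\eta<a/2$. The hypotheses of the second imply $\bar v+\eta\exp(aT)\le a/\sqrt2$, where $T$ is the horizon (see Remark~\ref{rem:compare}). Related schemes add event triggering \cite{sunevent}, disturbance observers \cite{sundob} and a quadratic robustness constraint \cite{dai}. The dual-mode scheme of \cite{meng} treats disturbances along the heading and requires $\sqrt2\bar v+\eta<a$. A globally feasible tracking MPC with a contractive constraint was given in \cite{liu}.

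Another approach linearizes the motion of a point at distance $L$ ahead of the axle. The velocities available to this point at every heading form a disc of radius $aL/\sqrt{L^2+\rho^2}$ \cite{tiriolo1}. Tiriolo and Lucia \cite{tiriolo2} used this disc to build a set-theoretic MPC from nested balls; see also \cite{rajkumar}. For the head, the radius is again $a/\sqrt2$. One can tolerate more by placing a point with $L>\rho$ on the reference. The head then keeps the offset $L-\rho$ even when no disturbance acts, so the error is bounded but ISS is lost.

Limits that apply to all controllers are usually studied through differential games. Worst-case tracking error bounds are computed in this way in \cite{fastrack,bohn}. Conditions under which a differential-drive robot can follow an omnidirectional evader, at a fixed or a bounded distance from its axle center, were derived in \cite{murrieta,ruiz}. In the present problem the reference is nonholonomic and is announced in advance, and the error must vanish with the disturbance. To our knowledge, the set of pairs $(\bar v,\eta)$ for which this is possible has not been determined.

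We determine this set for the model of \cite{sun}, and give one scheme, called kite-MPC, that covers all of it. The results are expressed through
\begin{equation}\label{Gamma}
\Gamma(s)=\rho\left(\frac{s}{\sqrt{a^2-s^2}}-1\right)_+\quad(0\le s<a),\qquad \Gamma(s)=\infty\quad(s\ge a),
\end{equation}
which vanishes exactly for $s\le a/\sqrt2$. First, if $\bar v+\eta<a$, kite-MPC is feasible at every state. With sampling period $\delta$, it can be tuned so that its ultimate error under any admissible disturbance $d$ is at most
\[
\Gamma(\bar v+\|d\|_\infty)+\delta\|d\|_\infty
\]
(Theorem~\ref{thm:mpc}). The length $\rho+\Gamma(s)$ is the least $L\ge\rho$ whose disc has radius at least $s$, so this quantity is implicit in \cite{tiriolo1}. The new point is that a single controller achieves it at the actual, unknown size of the disturbance. This gives ISS whenever $\bar v\le a/\sqrt2$ and $\bar v+\eta<a$.

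Second, outside this region no controller with finite preview achieves ISS for all admissible references (Theorem~\ref{thm:main}). The same theorem shows that $\Gamma(\eta)$ is the optimal worst-case ultimate error when $\bar v=0$. For $\bar v>0$ and $a/\sqrt2<\bar v+\eta<a$ we do not find the optimal error exactly. We show that $\Gamma(\bar v+\eta)$ is within an additive constant of it and, if $\bar v\le a/2$, within a constant factor. Both constants are independent of $\eta$.

Section~\ref{sec:problem} states the problem and introduces the kites. Section~\ref{sec:mpc} develops kite-MPC, and Section~\ref{sec:limits} proves the limits. Section~\ref{sec:numbers} evaluates the bounds for a specific robot, and Section~\ref{sec:conclusion} concludes.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x\tr Px$, and $\|d\|_\infty$ is the essential supremum of $\|d(t)\|$. We write $x_+=\max\{x,0\}$ for real $x$, and $\dist(z,\mathbb A)$ for the distance from $z$ to a set $\mathbb A$. $R(\theta)$ is the planar rotation by $\theta$, $S=R(\pi/2)$, and $e(\theta)=[\cos\theta,\sin\theta]\tr$. Inputs and disturbances are measurable functions, and differential relations hold almost everywhere.

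\section{Problem formulation and preliminaries}\label{sec:problem}

This section recalls the model of \cite{sun}, specifies the class of controllers, and constructs the sets used in the design.

\subsection{Kinematics of the nonholonomic robot}

The wheel speeds of a robot with linear velocity $v$ and angular velocity $\omega$ are $v\pm\rho\omega$. Bounding both by $a$ gives the input set
\[
\U=\{[v,\omega]\tr:\ |v|+\rho|\omega|\le a\}.
\]
The head position $p_f\in\mathbb R^2$ and the heading $\theta_f\in\mathbb R$ of the controlled robot obey
\begin{equation}\label{follower}
\dot p_f=v_f\,e(\theta_f)+\rho\,\omega_f\,Se(\theta_f)+d,\qquad \dot\theta_f=\omega_f,\qquad u_f=[v_f,\omega_f]\tr\in\U .
\end{equation}
As in \cite{sun}, the disturbance $d(t)\in\mathbb R^2$ does not act on the heading.

\subsection{Control objective}

The reference is generated by
\begin{equation}\label{reference}
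\dot p_r=v_r\,e(\theta_r),\qquad\dot\theta_r=\omega_r,\qquad u_r=[v_r,\omega_r]\tr\in\U .
\end{equation}
Fix $0\le\bar v<a$ and $\eta\ge0$. A pair $(u_r,d)$ is \emph{admissible} if $u_r(t)\in\U$, $|v_r(t)|\le\bar v$ and $\|d(t)\|\le\eta$ for all $t\ge0$. The tracking error in the frame of the robot is
\[
z=[x,y]\tr=R(\theta_f)\tr(p_r-p_f).
\]
It satisfies
\begin{equation}\label{error}
\dot z=R(\theta_f)\tr(\dot p_r-d)-G(z)u_f,\qquad G(z)=\begin{bmatrix}1&-y\\0&\rho+x\end{bmatrix}.
\end{equation}
The objective is to keep $z$ small for all admissible pairs.

The sampling instants are $t_k=k\delta$ with $\delta>0$, and the horizon is $T\ge\delta$. A tilde marks a prediction made with $d=0$. We keep the cost of \cite{sun},
\begin{equation}\label{cost}
J=\int_{t_k}^{t_k+T}\left(\|\tilde z(\tau|t_k)\|_Q^2+\|\tilde u_{rf}(\tau|t_k)\|_P^2\right)d\tau+\tfrac12\|\tilde z(t_k+T|t_k)\|^2,
\end{equation}
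where $\tilde u_{rf}=R(\tilde\theta_f)\tr\dot p_r-[\tilde v_f,\rho\tilde\omega_f]\tr$. Here $P$ and $Q$ are arbitrary positive definite matrices.

\subsection{Preliminaries}

\begin{definition}\label{def:controller}
A \emph{controller with preview $T$} maps the initial states and the pair $(u_r,d)$ to an input $u_f:[0,\infty)\to\U$. For every $t$, the restriction of $u_f$ to $[0,t]$ may depend only on the initial states, on $u_r$ over $[0,t+T]$ and on $d$ over $[0,t]$. The controller is \emph{$\delta$-sampled} if, for every $k$, the restriction of $u_f$ to $[0,t_{k+1}]$ depends on $d$ only through its restriction to $[0,t_k]$.
\end{definition}

This class contains every well-posed deterministic feedback law, including laws with memory and laws that measure the disturbance.

\begin{definition}[cf.\ \cite{sontag}]\label{def:iss}
A controller makes system \eqref{error} \emph{ISS} if there are a $\mathcal{KL}$ function $\beta$ and a $\mathcal K$ function $\gamma$ such that
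\[
\|z(t)\|\le\beta(\|z(0)\|,t)+\gamma(\|d\|_\infty),\qquad t\ge0,
\]
for all initial states and all admissible pairs.
\end{definition}

\begin{definition}
The \emph{worst-case ultimate error} of a controller is the supremum of $\limsup_{t\to\infty}\|z(t)\|$ over all initial states and admissible pairs. Its infimum over all controllers with preview $T$ is denoted by $E_T(\bar v,\eta)$.
\end{definition}

Statements are given in physical units. \emph{In all proofs we measure length in units of $\rho$ and time in units of $\rho/a$, so that $a=\rho=1$.} Then $\dot p_f=R(\theta_f)u_f+d$, and $G(z)u=u+\omega Sz$ for $u=[v,\omega]\tr$.

The first lemma is a standard compactness fact.

\begin{lemma}\label{lem:compact}
Fix a compact time interval and a bounded disturbance. Every sequence of solutions of \eqref{follower} with bounded initial states has a subsequence along which the inputs converge weakly in $L^2$ and the states converge uniformly. The limit is a solution of \eqref{follower} with input in $\U$.
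\end{lemma}

\begin{proof}
The $\U$-valued inputs form a bounded, closed and convex subset of $L^2$, which is weakly sequentially compact. The states have a common Lipschitz constant, so the Arzel\`a--Ascoli theorem applies. Along the resulting subsequence, $R(\theta_f)$ converges uniformly and $u_f$ converges weakly. We may therefore pass to the limit in the integral form of \eqref{follower}.
\end{proof}

We now define the \emph{kites}. For $0\le s\le a/\sqrt2$ let $\K(s)=\{0\}$. For $a/\sqrt2\le s<a$ let
\begin{equation}\label{kite}
\K(s)=\{[x,y]\tr:\ c|y|\le sx,\ \ cx+s|y|\le\rho(s-c)\},\qquad c=\sqrt{a^2-s^2}.
\end{equation}
The two definitions agree at $s=a/\sqrt2$. Part (iii) of the next lemma says that the input can push the error toward $\K(s)$ at speed $s$ from every side.

\begin{lemma}\label{lem:kite}
Let $0\le s'\le s<a$. Then,
\begin{enumerate}
\item[(i)] $\K(s)$ is compact and convex, contains $0$, and lies in the ball of radius $\Gamma(s)$ about $0$;
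\item[(ii)] $0\le\dist(z,\K(s'))-\dist(z,\K(s))\le\Gamma(s)-\Gamma(s')$ for all $z\in\mathbb R^2$;
\item[(iii)] if $n$ is a unit vector and $z$ maximizes $n\tr z$ over $\K(s)$, then $\max_{u\in\U}n\tr G(z)u\ge s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\K$ and $\Gamma$ are constant on $[0,1/\sqrt2]$, so for (i) and (ii) we may assume $s\ge s'\ge1/\sqrt2$. The set \eqref{kite} is the convex hull of
\[
0,\qquad A=[\,s/c-1,\ 0\,]\tr,\qquad B_\pm=(s-c)[\,c,\ \pm s\,]\tr .
\]
Since $\|A\|=\Gamma(s)$ and $\|B_\pm\|=s-c=c\,\Gamma(s)$, part (i) follows.

For (ii), write the inequalities in \eqref{kite} as $(c/s)|y|\le x$ and $(c/s)(1+x)+|y|\le1$. They force $x\ge0$, and $c/s$ decreases with $s$. Hence $\K(s')\subset\K(s)$, which is the left inequality. Next put $s=\cos\alpha$ and $c=\sin\alpha$ with $0<\alpha\le\pi/4$. Then
\[
\left\|\frac{dA}{d\alpha}\right\|=\left|\frac{d\Gamma}{d\alpha}\right|=\frac1{c^2}\ge2,\qquad
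\left\|\frac{dB_\pm}{d\alpha}\right\|=\sqrt{(s+c)^2+(s-c)^2}=\sqrt2 .
\]
So each vertex of $\K(s)$ is within $\Gamma(s)-\Gamma(s')$ of the corresponding vertex of $\K(s')$. Taking convex combinations, every point of $\K(s)$ is within this distance of $\K(s')$. This gives the right inequality.

For (iii), let $n=[n_1,n_2]\tr$. Evaluating at the four vertices of $\U$ gives
\[
\max_{u\in\U}n\tr G(z)u=\max\{|n_1|,\,|m(z,n)|\},\qquad m(z,n)=n_2(1+x)-n_1y .
\]
If $s\le1/\sqrt2$, then $z=0$ and the maximum equals $\max\{|n_1|,|n_2|\}\ge1/\sqrt2$. Let $s>1/\sqrt2$, so that $c<s$. Only the case $|n_1|<s$ needs an argument, and by symmetry in $y$ we may then assume $n_2>c$. The edges $B_+A$ and $0B_+$ have the outer unit normals $n'=[c,s]\tr$ and $n''=[-s,c]\tr$, which are orthogonal. There are three cases.
\begin{itemize}
\item If $c<n_1<s$, then $z=A$ and $m(z,n)=n_2s/c>s$.
\item If $n_1=c$, then $n=n'$ and $m(z,n)=s+(sx-cy)\ge s$ by \eqref{kite}.
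\item If $-s<n_1<c$, then $z=B_+$ and $n=\lambda_1n'+\lambda_2n''$ with $\lambda_1,\lambda_2\ge0$ and $\lambda_1^2+\lambda_2^2=1$. We have $m(B_+,n')=s$ and $m(B_+,n'')=c+(s-c)=s$. Since $m$ is linear in $n$, $m(z,n)=s(\lambda_1+\lambda_2)\ge s$. \qedhere
\end{itemize}
\end{proof}

\section{Kite-MPC}\label{sec:mpc}

Throughout this section, $\bar v+\eta<a$. At each sampling instant the controller selects a kite from the measured error and requires the predicted error to approach it. A larger error selects a larger kite, which can be approached faster.

Choose a design parameter $h\ge\delta$ and define
\begin{equation}\label{radius}
r(\mu)=h\mu+\rho\,\frac{(\mu-\eta)_+}{a-\bar v-\mu},\qquad 0\le\mu<a-\bar v .
\end{equation}
This function increases continuously and strictly from $0$ to $\infty$. By Lemma~\ref{lem:kite}(ii), $\dist(z,\K(\bar v+\mu))$ is continuous and nonincreasing in $\mu$. Hence, for each $z\in\mathbb R^2$, the equation
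\begin{equation}\label{index}
\dist(z,\K(\bar v+\mu))=r(\mu)
\end{equation}
has a unique solution $\mu=M(z)$, and
\begin{equation}\label{sublevel}
M(z)\le\mu\quad\Longleftrightarrow\quad\dist(z,\K(\bar v+\mu))\le r(\mu).
\end{equation}

\begin{problem}\label{OP}
With $\mu_k=M(z(t_k))$, minimize the cost \eqref{cost} over the inputs $\tilde u_f(\cdot|t_k)$, subject to the dynamics \eqref{follower} with $d=0$ and, for $\tau\in[t_k,t_k+T]$,
\begin{align}
&\tilde p_f(t_k|t_k)=p_f(t_k),\qquad\tilde\theta_f(t_k|t_k)=\theta_f(t_k),\\
&\tilde u_f(\tau|t_k)\in\U,\\
&\dist\big(\tilde z(\tau|t_k),\K(\bar v+\mu_k)\big)\le\big(r(\mu_k)-\mu_k(\tau-t_k)\big)_+ .\label{funnel}
\end{align}
\end{problem}

The closed loop is described in Algorithm~\ref{alg}. With any fixed rule for choosing among minimizers, it is a $\delta$-sampled controller with preview $T$.

\begin{algorithm}[ht]
\caption{Kite-MPC}\label{alg}
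\begin{algorithmic}[1]
\State Measure the state at $t_k$ and find $\mu_k$ from the scalar equation \eqref{index}.
\State Compute a minimizer $\tilde u_f^*(\cdot|t_k)$ of Problem~\ref{OP}.
\State Use $u_f(t)=\tilde u_f^*(t|t_k)$ for $t\in[t_k,t_{k+1})$.
\State Increase $k$ by one and return to step 1.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Resetting the nominal state at each step and imposing a shrinking state constraint follows the NRMPC of \cite{sun} and the robustness constraint of \cite{lishi}. Selecting a member of a nested family from the measured state is the idea of set-theoretic MPC \cite{angeli,tiriolo2}. What differs is the family. Small balls about $0$ can be approached from every side only at a speed near $a/\sqrt2$. The kites raise this speed to any $s<a$, and they still shrink to $\{0\}$.
\end{remark}

Two lemmas prepare the theorem. The first gives feasibility at every state. Its proof uses a smoothed form of the extremal shift rule of Krasovskii and Subbotin \cite{krasovskii}.

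\begin{lemma}\label{lem:feasible}
For every state and every reference with $|v_r|\le\bar v$, Problem~\ref{OP} is feasible and has a minimizer.
\end{lemma}

\begin{proof}
Shift time so that $t_k=0$, and put $s=\bar v+\mu_k$. Let $\Pi(z)$ be the point of $\K(s)$ nearest to $z$, and let $\varphi(z)=\|z-\Pi(z)\|$. The vector $(G(z)-G(\Pi(z)))u=\omega S(z-\Pi(z))$ is orthogonal to $z-\Pi(z)$. Therefore
\[
g(z):=G(z)\tr(z-\Pi(z))=G(\Pi(z))\tr(z-\Pi(z)).
\]
Since $z-\Pi(z)$ is an outer normal to $\K(s)$ at $\Pi(z)$, Lemma~\ref{lem:kite}(iii) gives $\max_{u\in\U}g(z)\tr u\ge s\varphi(z)$.

For $\epsilon>0$, let $\kappa_\epsilon(z)$ be the point of $\U$ nearest to $g(z)/\epsilon^2$. This feedback is locally Lipschitz and bounded, so the nominal closed loop has a solution on $[0,T]$. The point $\kappa_\epsilon(z)$ maximizes $g(z)\tr u-\epsilon^2\|u\|^2/2$ over $\U$, and $\|u\|\le1$ on $\U$. Hence
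\[
g(z)\tr\kappa_\epsilon(z)\ge s\varphi(z)-\epsilon^2/2 .
\]
Outside $\K(s)$, the function $\varphi$ is continuously differentiable with gradient $(z-\Pi(z))/\varphi(z)$. By \eqref{error} with $d=0$, whenever $\varphi>\epsilon$ we have
\[
\dot\varphi\le\bar v-s+\frac{\epsilon^2}{2\varphi}\le-\mu_k+\frac\epsilon2 .
\]
Initially $\varphi=r(\mu_k)$, by \eqref{index}. Integrate from the last time in $[0,\tau]$ at which $\varphi\le\epsilon$, or from $0$ if there is none. This yields
\[
\varphi(\tilde z(\tau))\le\max\{r(\mu_k)-\mu_k\tau,\ \epsilon\}+\epsilon T/2,\qquad0\le\tau\le T .
\]
Letting $\epsilon\to0$ and applying Lemma~\ref{lem:compact}, we obtain an input in $\U$ that satisfies \eqref{funnel}.

Finally, apply Lemma~\ref{lem:compact} to a minimizing sequence. The states converge uniformly, so \eqref{funnel} and the state terms of $J$ pass to the limit. The functions $\tilde u_{rf}$ converge weakly, and the input term of $J$ is weakly lower semicontinuous. The limit is thus a minimizer.
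\end{proof}

The second lemma shows that
\begin{equation}\label{lyap}
V(z)=\gamma(M(z)),\qquad\text{where}\quad\gamma(\mu)=\Gamma(\bar v+\mu)+r(\mu),
\end{equation}
serves as a Lyapunov function. Note that $\gamma$ is continuous and strictly increasing, and that $\|z\|\le V(z)$ by \eqref{index} and Lemma~\ref{lem:kite}(i).

\begin{lemma}\label{lem:step}
Let $\nu=\|d\|_\infty\le\eta$. Apply a feasible input of Problem~\ref{OP} to \eqref{follower} on $[t_k,t_{k+1}]$, and let $0\le\tau\le\delta$. Then,
\begin{enumerate}
\item[(i)] if $\mu_k\le\nu$, we have $V(z(t_k+\tau))\le\gamma(\nu)$;
\item[(ii)] if $\mu_k>\nu$, we have $V(z(t_k+\tau))\le V(z(t_k))-(\mu_k-\nu)\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The real and predicted headings coincide, because they have the same initial value and the same derivative. The real and predicted positions therefore differ by the integral of $d$. With $z=z(t_k+\tau)$, this gives $\|z-\tilde z(t_k+\tau|t_k)\|\le\nu\tau$. Also $r(\mu_k)\ge h\mu_k\ge\mu_k\tau$. So \eqref{funnel} implies
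\begin{equation}\label{key}
\dist(z,\K(\bar v+\mu_k))\le r(\mu_k)-(\mu_k-\nu)\tau .
\end{equation}

If $\mu_k\le\nu$, the right-hand side is at most $r(\mu_k)+h(\nu-\mu_k)\le r(\nu)$. By Lemma~\ref{lem:kite}(ii), $\dist(z,\K(\bar v+\nu))\le r(\nu)$. Part (i) now follows from \eqref{sublevel}.

If $\mu_k>\nu$, then $\gamma(\mu_k)-\gamma(\nu)\ge h(\mu_k-\nu)\ge(\mu_k-\nu)\tau$. Hence some $\mu'\in[\nu,\mu_k]$ satisfies $\gamma(\mu')=\gamma(\mu_k)-(\mu_k-\nu)\tau$. By \eqref{key} and Lemma~\ref{lem:kite}(ii),
\begin{align*}
\dist(z,\K(\bar v+\mu'))&\le r(\mu_k)-(\mu_k-\nu)\tau+\Gamma(\bar v+\mu_k)-\Gamma(\bar v+\mu')\\
&=\gamma(\mu')-\Gamma(\bar v+\mu')=r(\mu').
\end{align*}
By \eqref{sublevel}, $V(z)\le\gamma(\mu')$, which is (ii).
\end{proof}

\begin{theorem}\label{thm:mpc}
Let $\bar v+\eta<a$, $0<\delta\le T$ and $h\ge\delta$. Then, under Algorithm~\ref{alg},
\begin{enumerate}
\item[(i)] Problem~\ref{OP} has a solution at every sampling instant, whatever the initial state;
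\item[(ii)] there is a $\mathcal{KL}$ function $\beta$ such that, for all initial states and all admissible pairs,
\begin{equation}\label{bound}
\|z(t)\|\le\beta(\|z(0)\|,t)+\Gamma(\bar v+\|d\|_\infty)+h\|d\|_\infty,\qquad t\ge0;
\end{equation}
\item[(iii)] system \eqref{error} is ISS if, in addition, $\bar v\le a/\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:feasible}.

For (ii), let $\nu=\|d\|_\infty$ and $\bar\mu=r^{-1}(\|z(0)\|)$. Every kite contains $0$, so $\mu_0\le\bar\mu$ by \eqref{sublevel}. By Lemma~\ref{lem:step} and induction, $\mu_k\le\max\{\bar\mu,\nu\}$ for all $k$. Differentiating \eqref{Gamma} and \eqref{radius} shows that $\gamma$ is Lipschitz on $[0,\bar\mu]$ with the constant
\[
C=C(\bar\mu)=h+\big(1-(\bar v+\bar\mu)^2\big)^{-3/2}+(1-\bar v-\bar\mu)^{-2}>\delta .
\]
Put $D(t)=(V(z(t))-\gamma(\nu))_+$ and let $0\le\tau\le\delta$. If $\mu_k\le\nu$, then $D(t_k+\tau)=0$. Otherwise $\nu<\mu_k\le\bar\mu$, so $D(t_k)\le C(\mu_k-\nu)$, and Lemma~\ref{lem:step}(ii) gives $D(t_k+\tau)\le(1-\tau/C)D(t_k)$. In both cases $D(t_k+\tau)\le\exp(-\tau/C)D(t_k)$. Moreover, $D(0)\le\gamma(\bar\mu)-\gamma(0)\le C\bar\mu$. Therefore
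\[
\|z(t)\|\le V(z(t))\le C(\bar\mu)\,\bar\mu\,\exp\big(-t/C(\bar\mu)\big)+\gamma(\nu).
\]
The functions $r^{-1}$ and $C$ are continuous and strictly increasing, and $r^{-1}(0)=0$. So the first term is a $\mathcal{KL}$ function of $(\|z(0)\|,t)$. Since $\nu\le\eta$, we have $\gamma(\nu)=\Gamma(\bar v+\nu)+h\nu$. This proves \eqref{bound}.

If $\bar v\le1/\sqrt2$, then $\gamma(0)=\Gamma(\bar v)=0$. Thus $\gamma$ is a $\mathcal K$ function, and (iii) holds.
\end{proof}

\begin{remark}\label{rem:compare}
The conditions of \cite{sun} quoted in the introduction are obtained as follows, in the notation of that paper. Its tube-MPC has a nonempty terminal region only if $\sqrt2\bar v/a<\sqrt2/2-\sqrt2\eta/a$, that is, $\bar v+\eta<a/2$. Its NRMPC assumes $\eta\delta\exp(aT)\le r-\varepsilon$ and $\tilde k\delta\ge\ln(r/\varepsilon)$, with a radius $r$ that satisfies $\tilde kr\le a/\sqrt2-\bar v$. Since $r-\varepsilon\le r\ln(r/\varepsilon)$, these imply $\bar v+\eta\exp(aT)\le a/\sqrt2$.
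\end{remark}

\begin{remark}
The bound \eqref{bound} uses only feasibility on the first sampling interval, so a global minimizer need not be found. The input may vary within that interval, and we make no claim for inputs held constant over it. Suppose a numerical solution violates \eqref{funnel} at $t_{k+1}$ by at most $\epsilon$. Then \eqref{key} holds at $\tau=\delta$ with $\nu+\epsilon/\delta$ in place of $\nu$. Hence \eqref{bound} holds at the sampling instants with $\|d\|_\infty+\epsilon/\delta$ in place of $\|d\|_\infty$, provided this number is at most $\eta$.
\end{remark}

\section{Performance limits}\label{sec:limits}

We now bound what any controller can achieve. In this section, $s=\bar v+\eta$ may be arbitrarily large, and
\[
\Delta=\bar vT+\frac{\rho\,\bar v}{\sqrt{a^2-\bar v^2}} .
\]
The three lemmas below hold for any given initial states. In the first, the reference and the disturbance together move a target point away from whichever wheel is farther from it. For $\bar v=0$ this is a pursuit--evasion problem of the kind studied in \cite{murrieta,ruiz}.

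\begin{lemma}\label{lem:wheel}
Let $T<\infty$. For every controller with preview $T$ there is an admissible pair such that
\[
\limsup_{t\to\infty}\|z(t)\|\ge\Gamma(s)-\Delta .
\]
In particular, the error is unbounded for this pair if $s\ge a$.
\end{lemma}

\begin{proof}
The claim is trivial for $s\le1/\sqrt2$, so let $s>1/\sqrt2$. Keep the reference at rest on $[0,T]$. Given a piecewise constant unit vector $n(t)$, set $d(t)=-\eta n(t)$ and
\[
v_r(t+T)=\bar v\;n(t)\tr e(\theta_r(t+T)),\qquad
\omega_r(t+T)=\sqrt{1-\bar v^2}\;n(t)\tr Se(\theta_r(t+T)).
\]
By the Cauchy--Schwarz inequality, $|v_r|+|\omega_r|\le1$, so the pair is admissible. The point
\[
q(t)=p_r(t+T)+\frac{\bar v}{\sqrt{1-\bar v^2}}\,e(\theta_r(t+T))
\]
satisfies $\dot q=\bar vn$ and $\|q(t)-p_r(t)\|\le\Delta$.

The wheels are at $p_f-e(\theta_f)\pm Se(\theta_f)$. Let $b_\pm$ be the vectors from the wheels to $q$, and put $W=\max\{\|b_+\|,\|b_-\|\}$. From \eqref{follower},
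\begin{equation}\label{wheel}
\dot b_\pm=sn-(v_f\mp\omega_f)\,e(\theta_f),\qquad|v_f\mp\omega_f|\le1 .
\end{equation}
If $R(\theta_f)\tr(q-p_f)=[X,Y]\tr$, then $R(\theta_f)\tr b_\pm=[1+X,\ Y\mp1]\tr$. The longer of the two vectors thus has a lateral component of modulus $1+|Y|\ge1$.

We define $n$ recursively on the grid $\tau_1=0$, $\tau_{j+1}=\tau_j+1/j$, which tends to infinity. Once $n$ is fixed on $[0,\tau_j)$, so are $d$ up to time $\tau_j$ and $u_r$ up to time $\tau_j+T$. By Definition~\ref{def:controller}, the vectors $b_\pm(\tau_j)$ are then determined. Let $b$ be one of $b_\pm$ that is longest at $\tau_j$, and set $n=b(\tau_j)/W(\tau_j)$ on $[\tau_j,\tau_{j+1})$.

Suppose that the claim fails for this pair. Then there is a finite $L<1+\Gamma(s)$ with $1+\|q-p_f\|\le L$ for all large $t$. By \eqref{Gamma}, $s':=L/\sqrt{1+L^2}<s$. For large $j$, the longitudinal component of $b(\tau_j)$ has modulus at most $L$, so $|n\tr e(\theta_f(\tau_j))|\le s'$. Since $|\omega_f|\le1$, it follows that $|n\tr e(\theta_f)|\le s'+1/j$ on $[\tau_j,\tau_{j+1})$. By \eqref{wheel},
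\[
W(\tau_{j+1})\ge n(\tau_j)\tr b(\tau_{j+1})\ge W(\tau_j)+\frac1j\Big(s-s'-\frac1j\Big).
\]
Hence $W(\tau_j)\to\infty$. This contradicts $W\le\|q-p_f\|+\sqrt2$.
\end{proof}

The next two lemmas use a pair that is fixed in advance. They apply even to a controller that knows the whole future.

\begin{lemma}\label{lem:star}
If $s>a/\sqrt2$, there are an admissible pair and $\varepsilon>0$ such that every input with values in $\U$ gives $\limsup_{t\to\infty}\|z(t)\|\ge\varepsilon$.
\end{lemma}

\begin{proof}
Choose an integer $N\ge3$ with $\sqrt2s\cos(\pi/N)>1$. The pair repeats a block of three phases:
\begin{itemize}
\item $u_r=[\bar v,0]\tr$ and $d=-\eta e(\theta_r)$ for one unit of time;
\item $u_r=[-\bar v,0]\tr$ and $d=\eta e(\theta_r)$ for one unit of time;
\item $u_r=[0,1]\tr$ and $d=0$ for time $2\pi/N$.
\end{itemize}
With angles taken modulo $2\pi$, the reference and the disturbance are periodic, and a period consists of $N$ blocks.

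If no $\varepsilon$ works, there is a sequence of solutions over one period with $\sup\|z\|\to0$. Reduce their initial headings modulo $2\pi$. Lemma~\ref{lem:compact} then yields a solution with $z\equiv0$ over a period and with input in $\U$. By \eqref{error}, this input is $u_f=R(\theta_f)\tr(\dot p_r-d)$.

Put $\phi=\theta_r-\theta_f$. In the three phases, $u_f$ equals $se(\phi)$, $-se(\phi)$ and $0$, and $\dot\phi$ equals $-s\sin\phi$, $s\sin\phi$ and $1$. The second phase reverses the first, so each block increases $\phi$ by exactly $2\pi/N$. Some block therefore starts with $\phi$ within $\pi/N$ of $\pi/4$, modulo $2\pi$. On an initial interval of that block,
\[
v_f+\omega_f=\sqrt2\,s\cos(\phi-\pi/4)>1 .
\]
This contradicts $u_f\in\U$.
\end{proof}

\begin{lemma}\label{lem:circle}
If $\bar v\le a/2$ and $a/\sqrt2<s<a$, there is an admissible pair with constant $u_r$ such that every input with values in $\U$ gives
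\[
\limsup_{t\to\infty}\|z(t)\|\ge\sqrt{1-s^2/a^2}\;\Gamma(s).
\]
\end{lemma}

\begin{proof}
Let $c=\sqrt{1-s^2}$, so that the claimed bound is $s-c$. Put $\Omega=c/(s+c)$, and note that $\Omega<1/2$ and $\Omega<c$. The pair $u_r=[\bar v,\Omega]\tr$, $d=-\eta e(\theta_r)$ is admissible. With the real-valued angle $\phi=\theta_r-\theta_f$, equation \eqref{error} gives
\[
\dot x=s\cos\phi-v_f+\omega_fy,\qquad\dot y=s\sin\phi-\omega_f(1+x),\qquad\dot\phi=\Omega-\omega_f .
\]
Suppose that $\|z(t)\|\le\varepsilon<s-c$ for all large $t$, and consider only such $t$.

First we show that $\phi$ is bounded above. We have
\[
\frac{d}{dt}(\phi-y)=\Omega+\omega_fx-s\sin\phi\le\Omega+|x|-s\sin\phi .
\]
Since $\|z\|\le1$, we have $y^2=(\|z\|-|x|)(\|z\|+|x|)\le2(\|z\|-|x|)$, that is, $|x|+y^2/2\le\|z\|$. At a time when $\phi-y\in\pi/2+2\pi\mathbb Z$, we have $\sin\phi=\cos y\ge1-y^2/2$. The upper bound on the derivative is then at most $\Omega+\varepsilon-s<\Omega-c<0$. This upper bound is continuous in $t$, so $\phi-y$ is strictly decreasing near such a time. Hence $\phi-y$ cannot cross these levels upward, and $\phi$ is bounded above.

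Consequently, the function
\[
\Phi=z\tr e(\phi)+\int_0^\phi(|\cos\psi|-\sin\psi)\,d\psi
\]
is bounded above. On the other hand, $|v_f|+|\omega_f|\le1$ and $(1-\Omega)^2+\Omega^2=(s+c)^{-2}$ give
\begin{align*}
\dot\Phi&=s-v_f\cos\phi-\omega_f\sin\phi+\Omega\,z\tr Se(\phi)+(\Omega-\omega_f)(|\cos\phi|-\sin\phi)\\
&\ge s-(1-\Omega)|\cos\phi|-\Omega\sin\phi-\Omega\varepsilon\\
&\ge s-\frac1{s+c}-\Omega\varepsilon=\Omega\,(s-c-\varepsilon)>0 .
\end{align*}
So $\Phi\to\infty$, a contradiction.
\end{proof}

Combining these lemmas with Theorem~\ref{thm:mpc} gives the main result.

\begin{theorem}\label{thm:main}
Let $0\le\bar v<a$, $\eta\ge0$, $s=\bar v+\eta$ and $0<T<\infty$. Then,
\begin{enumerate}
\item[(i)] some controller with preview $T$ makes system \eqref{error} ISS if and only if
\[
\bar v\le a/\sqrt2\qquad\text{and}\qquad\bar v+\eta<a,
\]
and in that case Algorithm~\ref{alg} does so for every $\delta\in(0,T]$ and $h\ge\delta$;
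\item[(ii)] $E_T(\bar v,\eta)$ is finite if and only if $s<a$, and is zero if and only if $s\le a/\sqrt2$;
\item[(iii)] if $s<a$, then $\Gamma(s)-\Delta\le E_T(\bar v,\eta)\le\Gamma(s)$, and in particular $E_T(0,\eta)=\Gamma(\eta)$;
\item[(iv)] if $s<a$ and $\bar v\le a/2$, then $\Gamma(s)\le(1+\sqrt2+\Delta/\rho)\,E_T(\bar v,\eta)$;
\item[(v)] if $s\le a/\sqrt2$ and $0<\delta\le T$, the least worst-case ultimate error of a $\delta$-sampled controller is $\eta\delta$, and Algorithm~\ref{alg} with $h=\delta$ attains it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency is Theorem~\ref{thm:mpc}(iii). ISS implies that the error is bounded for every admissible pair, so Lemma~\ref{lem:wheel} forces $s<1$. ISS also implies $z(t)\to0$ when $d=0$. Lemma~\ref{lem:star}, applied with $\eta=0$, then forces $\bar v\le1/\sqrt2$.

(ii), (iii) If $s<1$, taking $h=\delta\to0$ in \eqref{bound} gives $E_T\le\Gamma(s)$. Lemma~\ref{lem:wheel} gives $E_T\ge\Gamma(s)-\Delta$, which is infinite for $s\ge1$. Lemma~\ref{lem:star} gives $E_T>0$ for $s>1/\sqrt2$. Finally, $\Delta=0$ when $\bar v=0$.

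(iv) We may assume $\Gamma=\Gamma(s)>0$. If $\Gamma\ge1+\Delta$, then $E_T\ge\Gamma-\Delta\ge\Gamma/(1+\Delta)$. If $\Gamma<1+\Delta$, then
\[
(1-s^2)^{-1/2}=\sqrt{1+(1+\Gamma)^2}\le\sqrt2+\Gamma<1+\sqrt2+\Delta,
\]
and Lemma~\ref{lem:circle} gives the claim.

(v) The upper bound is \eqref{bound}. For a $\delta$-sampled controller, the input on $[t_k,t_{k+1}]$ does not depend on the disturbance on that interval. Let $w$ be the value that $p_r-p_f$ would have at $t_{k+1}$ if $d$ vanished there. Choose $d=-\eta w/\|w\|$ on the interval, or any constant of norm $\eta$ if $w=0$. Doing this for each $k$ in turn gives $\|z(t_{k+1})\|\ge\eta\delta$ for all $k$.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:wheel} and \ref{lem:star} also apply when $z(0)=0$. So the region in (i) does not grow if ISS is required only for small initial errors. The limits are worst-case statements over all references with $|v_r|\le\bar v$, and a particular reference may be easier to track.
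\end{remark}

\begin{remark}
The error \eqref{error} depends on $\dot p_r$ and $d$ only through their difference. An omnidirectional target of speed at most $\bar v$, followed without preview, can therefore be absorbed into the disturbance. By (iii), the optimal worst-case ultimate error for that problem is exactly $E_T(0,\bar v+\eta)=\Gamma(\bar v+\eta)$.
\end{remark}

\section{Numerical results}\label{sec:numbers}

We evaluate the bounds for the E-puck parameters used in \cite{sun}: $a=0.13$~m/s, $\rho=0.0267$~m, $T=2$~s and $\delta=0.2$~s. The numbers come from the formulas above, not from simulation. Table~\ref{tab} lists the limit on $\eta$ set by each condition, for the reference speed used in \cite{sun} and for a higher one. The NRMPC row is only an upper estimate, because that scheme has further hypotheses.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Scheme & Limit on $\eta$ & $\bar v=0.015$ & $\bar v=0.08$\\
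\hline
Tube-MPC \cite{sun} & $a/2-\bar v$ & $0.050$ & not applicable\\
NRMPC \cite{sun} & $(a/\sqrt2-\bar v)\exp(-aT)$ & $0.059$ & $0.009$\\
Inscribed disc at the head & $a/\sqrt2-\bar v$ & $0.077$ & $0.012$\\
Kite-MPC (exact limit) & $a-\bar v$ & $0.115$ & $0.050$\\
\hline
\end{tabular}
\caption{Limits on the disturbance bound for ISS. Speeds are in m/s.}\label{tab}
\end{table}

Now take $\bar v=0.015$~m/s and $h=\delta$. For $\eta=0.004$~m/s, as in \cite{sun}, the worst-case ultimate error of kite-MPC is $0.8$~mm, and no $\delta$-sampled controller does better. For $\eta=0.089$~m/s we have $s=0.8a$, which is outside the first three rows of the table. Kite-MPC then guarantees an ultimate error of at most $26.7$~mm, and this bound tends to $\Gamma(s)=8.9$~mm as $\delta\to0$. By Lemma~\ref{lem:circle}, no controller can guarantee less than $5.3$~mm. If the disturbance acting on this second design stays below $0.004$~m/s, its ultimate error is again at most $0.8$~mm.

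\section{Conclusion}\label{sec:conclusion}

For the head of a kinematic unicycle with bounded wheel speeds and translational disturbances, ISS tracking of all references of speed at most $\bar v$ is possible with finite preview exactly when $\bar v\le a/\sqrt2$ and $\bar v+\eta<a$. Kite-MPC achieves it on this whole region and is feasible at every state. Its error bound is optimal at the given sampling period when $\bar v+\eta\le a/\sqrt2$, and optimal under fast sampling when the reference is at rest. For moving, previewed references with $a/\sqrt2<\bar v+\eta<a$, the optimal error has been bounded on both sides, and its exact value remains open.

\begin{thebibliography}{99}

\bibitem{mayne}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert.
Constrained model predictive control: Stability and optimality.
\emph{Automatica}, 36(6):789--814, 2000.

\bibitem{sun}
Z.~Sun, L.~Dai, K.~Liu, Y.~Xia, and K.~H. Johansson.
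Robust MPC for tracking of nonholonomic robots with additive disturbances.
arXiv:1703.03101, 2017. Journal version: Robust MPC for tracking constrained unicycle robots with additive disturbances, \emph{Automatica}, 90:172--184, 2018. Conditions are quoted from the arXiv version.

\bibitem{sunevent}
Z.~Sun, L.~Dai, Y.~Xia, and K.~Liu.
Event-based model predictive tracking control of nonholonomic systems with coupled input constraint and bounded disturbances.
\emph{IEEE Transactions on Automatic Control}, 63(2):608--615, 2018.

\bibitem{sundob}
Z.~Sun, Y.~Xia, L.~Dai, K.~Liu, and D.~Ma.
Disturbance rejection MPC for tracking of wheeled mobile robot.
\emph{IEEE/ASME Transactions on Mechatronics}, 22(6):2576--2587, 2017.

\bibitem{dai}
L.~Dai, Y.~Lu, H.~Xie, Z.~Sun, and Y.~Xia.
Robust tracking model predictive control with quadratic robustness constraint for mobile robots with incremental input constraints.
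\emph{IEEE Transactions on Industrial Electronics}, 68(10), 2021.

\bibitem{meng}
H.~Meng and J.~Zhang.
Dual-mode robust MPC for the tracking control of non-holonomic mobile robots.
arXiv:2205.08152, 2022.

\bibitem{liu}
C.~Liu, J.~Gao, and D.~Xu.
Lyapunov-based model predictive control for tracking of nonholonomic mobile robots under input constraints.
\emph{International Journal of Control, Automation and Systems}, 15, 2017. DOI: 10.1007/s12555-016-0350-x.

\bibitem{tiriolo1}
C.~Tiriolo, G.~Franz\`e, and W.~Lucia.
A receding horizon trajectory tracking strategy for input-constrained differential-drive robots via feedback linearization.
\emph{IEEE Transactions on Control Systems Technology}, 31(3):1460--1467, 2023.

\bibitem{tiriolo2}
C.~Tiriolo and W.~Lucia.
A set-theoretic control approach to the trajectory tracking problem for input--output linearized wheeled mobile robots.
\emph{IEEE Control Systems Letters}, 7:2347--2352, 2023.

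\bibitem{rajkumar}
S.~Rajkumar, C.~Tiriolo, and W.~Lucia.
Collision-free platooning of mobile robots through a set-theoretic predictive control approach.
arXiv:2403.08942, 2024.

\bibitem{fastrack}
M.~Chen, S.~L. Herbert, H.~Hu, Y.~Pu, J.~F. Fisac, S.~Bansal, S.~Han, and C.~J. Tomlin.
FaSTrack: a modular framework for real-time motion planning and guaranteed safe tracking.
arXiv:2102.07039, 2021.

\bibitem{bohn}
C.~Bohn, M.~Hess, and S.~Hohmann.
Captivity-escape games as a means for safety in online motion generation.
arXiv:2506.01399, 2025.

\bibitem{murrieta}
R.~Murrieta-Cid, U.~Ruiz, J.~L. Marroquin, J.-P. Laumond, and S.~Hutchinson.
Tracking an omnidirectional evader with a differential drive robot.
\emph{Autonomous Robots}, 31, 2011. DOI: 10.1007/s10514-011-9246-z.

\bibitem{ruiz}
U.~Ruiz, J.~L. Marroquin, and R.~Murrieta-Cid.
Tracking an omnidirectional evader with a differential drive robot at a bounded variable distance.
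\emph{International Journal of Applied Mathematics and Computer Science}, 24(2):371--385, 2014.

\bibitem{sontag}
E.~D. Sontag and Y.~Wang.
On characterizations of the input-to-state stability property.
\emph{Systems \& Control Letters}, 24(5):351--359, 1995.

\bibitem{lishi}
H.~Li and Y.~Shi.
Robust distributed model predictive control of constrained continuous-time nonlinear systems: a robustness constraint approach.
\emph{IEEE Transactions on Automatic Control}, 59(6):1673--1678, 2014.

\bibitem{angeli}
D.~Angeli, A.~Casavola, G.~Franz\`e, and E.~Mosca.
An ellipsoidal off-line MPC scheme for uncertain polytopic discrete-time systems.
\emph{Automatica}, 44(12):3113--3119, 2008.

\bibitem{krasovskii}
N.~N. Krasovskii and A.~I. Subbotin.
\emph{Game-Theoretical Control Problems}.
Springer, 1988.

\end{thebibliography}

\end{document}
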